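# A SHORT PROOF OF PELLETIER'S WEAK CONVERGENCE THEOREM FOR STOCHASTIC APPROXIMATION WITH MULTIPLE TARGETS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Pelletier's theorem on the fluctuations of a stochastic algorithm, given that it converges to a prescribed target. The original statement is obtained in full, with directional derivatives, slowly decreasing gains and stable convergence. The proof uses no stochastic calculus, no weak convergence of processes, no martingale central limit theorem and no ergodic theorem.

*Key words and phrases.* Stochastic algorithms, stable convergence, Lindeberg's method, Doeblin's condition.

## 1. Introduction

Consider the search for a zero of $h\colon\mathbb R^d\to\mathbb R^d$ by the algorithm

$$Z_{n+1}=Z_n+\gamma_n[h(Z_n)+r_{n+1}]+\sigma_n\varepsilon_{n+1},\tag{1.1}$$

with deterministic gains $(\gamma_n)$ and $(\sigma_n)$, a noise $(\varepsilon_n)$ and a small residual term $(r_n)$. When $h$ has several attractive zeros, the algorithm may select any one of them. Its rate of convergence to a zero $z^*$ must then be studied on the event $\Gamma(z^*)=\{Z_n\to z^*\}$.

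Theorem 1 of Pelletier [14] settles this question under purely local assumptions. Given $\Gamma(z^*)$, the error $\sqrt{\gamma_n/\sigma_n^2}\,(Z_n-z^*)$ converges stably to the stationary distribution of a diffusion. Since $h$ need not be differentiable at $z^*$, the drift of this diffusion is only Lipschitz, and the limit need not be Gaussian. Our aim is to give a simpler proof of this theorem. The results of [14] on simulated annealing are not considered here.

### 1.1. Earlier proofs

The proof in [14] follows the method of Kushner and Huang [12] and Bouton [3]. The algorithm is modified away from the target and interpolated, the interpolations are shown to be tight in a space of paths, and their limits are identified through a martingale problem. The conclusion rests on the geometric ergodicity of the diffusion, which is quoted from the Foster–Lyapunov theory. Directional derivatives had been considered earlier by Kaniovski and Pflug [10].

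When $h$ is differentiable at $z^*$, one can instead solve the linearized recursion and apply a central limit theorem to the resulting sum; see Fabian [6], Fort [7] and Zhang [16]. That argument depends on linearity, so it does not give the whole theorem. The recent nondifferentiable results of Zhang and Xie [17] concern constant gains and require a contraction property, which is not assumed here.

The work closest to ours is that of Benaïm, Bouguet and Cloez [1]. They compare an inhomogeneous Markov chain with a limit semigroup by Lindeberg's telescoping sum [13], and we borrow this idea. Their results assume that the semigroup preserves smooth functions with bounded derivatives and that it is ergodic (Assumptions 2.2 and 2.7 of [1]). They do not treat conditioning on a limit event.

### 1.2. The present proof

Three observations shorten the argument.

First, it is enough to compare the algorithm with the diffusion over one short, fixed time $\tau$. A tight sequence of laws that is asymptotically invariant over this time must converge, and no rate of ergodicity is needed to see it. The argument is a variant of Doeblin's [5] in which the minorization constant cancels. It replaces Harris' theorem, for which [9] gives a short proof. For small $\tau$, the minorization comes from a change of variables in the endpoint of the Brownian path; lower bounds of this kind appear in [4] and [15].

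Second, the comparison requires no smoothness of the semigroup. It suffices to start the diffusion from a slightly randomized point. This is a probabilistic form of the mollification arguments of Friedrichs [8] and Krylov [11].

Third, the algorithm need not be modified. We integrate over a decreasing sequence of adapted events, and the mass lost in the telescoping sum is summable. This gives the conditioning and the stability together. Adapted approximations of $\Gamma(z^*)$ are also used in [7], and our second moment bound is the usual one (compare Section 3.4.2 of [14]).

## 2. Main result

The sequences $(Z_n)$, $(r_n)$ and $(\varepsilon_n)$ in (1.1) are adapted to a filtration $(\mathscr F_n)$, and $P(\Gamma(z^*))>0$. We write $\|\cdot\|$ for the usual Euclidean norm, $\Rightarrow$ for weak convergence and $E(X;A)$ for $E(X1_A)$. The assumptions are those of [14], with the same labels.

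**(A1.1) The function $h$.** We have $h(z^*)=0$ and, near $z^*$,

$$h(z)=\rho(z-z^*)H(z-z^*)+O(\|z-z^*\|^2).$$

The function $\rho\colon\mathbb R^d\to[1,\bar\rho]$ is Lipschitz on the unit sphere and satisfies $\rho(tz)=\rho(z)$ for $t>0$. The maximum of the real parts of the eigenvalues of the matrix $H$ is $-L<0$.

**(A1.2) The disturbances.** There exist $M>0$ and $b>2$ such that, with $\chi_n=1_{\{\|Z_n-z^*\|\le M\}}$,

$$\chi_nE(\varepsilon_{n+1}|\mathscr F_n)=0\quad\text{and}\quad\sup_n\chi_nE(\|\varepsilon_{n+1}\|^b|\mathscr F_n)<\infty\quad\text{a.s.},$$

and $(\gamma_n/\sigma_n^2)E(\chi_n\|r_{n+1}\|^2)\to0$. The matrices $\Gamma_n=E(\varepsilon_{n+1}\varepsilon_{n+1}^T|\mathscr F_n)$ converge a.s. on $\Gamma(z^*)$ to a deterministic positive definite matrix $\Gamma$.

**(A1.3) The gains.** We have $\gamma_n=\gamma(n)$ and $\sigma_n=\sigma(n)$, where $\gamma$ and $\sigma$ are positive and decrease to zero. The function $v=\gamma/\sigma^2$ is differentiable and increases to infinity, and $v'$ varies regularly with exponent $\beta-1\ge-1$. One of the following holds:

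- (A1.3.1) $\gamma$ varies regularly with exponent $-\alpha$, where $0\le\alpha<1$. We then set $\zeta=0$.
- (A1.3.2) $\gamma(t)=\gamma_0/t$ for $t\ge1$, where $2L\gamma_0>\beta$. We then set $\zeta=\beta/(2\gamma_0)$.

COMMENT ON THE ASSUMPTIONS. Besides $\gamma_n\to0$ and $v(n)\to\infty$, we use only the following consequences of (A1.3):

$$\sum\gamma_n=\infty,\qquad 0\le\zeta<L,\qquad q_n:=\sqrt{v(n)/v(n-1)}=1+\zeta\gamma_n+o(\gamma_n).\tag{2.1}$$

Indeed, Karamata's theorem ([2], Theorem 1.5.11) states that $tg(t)/\int_{t_0}^tg\to\beta$ if $g$ varies regularly with exponent $\beta-1\ge-1$ and $t_0$ is large enough. Hence $tv'(t)/v(t)\to\beta$, and $2\ln q_n=\int_{n-1}^nv'/v=(\beta+o(1))/n$. This gives (2.1), because $n\gamma_n\to\infty$ under (A1.3.1) and $n\gamma_n=\gamma_0$ under (A1.3.2).

**THEOREM 1** (Pelletier [14]). *Under* (A1.1)–(A1.3), *the diffusion*

$$dX_t=[\rho(X_t)H+\zeta I]X_t\,dt+\Gamma^{1/2}dB_t,$$

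*where $B$ is a standard Brownian motion, has a unique stationary distribution $\mu$. Under $P(\,\cdot\,|\Gamma(z^*))$,*

$$\sqrt{v(n)}\,(Z_n-z^*)\Rightarrow\mu.$$

*The convergence is stable: if $\xi$ is an $\mathscr F_\infty$-measurable random variable with law $\mu_\xi$ given $\Gamma(z^*)$, then $(\xi,\sqrt{v(n)}(Z_n-z^*))\Rightarrow\mu_\xi\otimes\mu$ given $\Gamma(z^*)$.*

REMARKS. (a) For $\rho\equiv1$, $\mu$ is the centered Gaussian law whose covariance $\Sigma$ solves $(H+\zeta I)\Sigma+\Sigma(H+\zeta I)^T=-\Gamma$.

(b) The existence and uniqueness of $\mu$ are obtained in the course of the proof.

## 3. Proofs

Section 3.1 states two propositions. Their proofs occupy Sections 3.2 and 3.3, and Theorem 1 is deduced in Section 3.4.

### 3.1. Preliminary results

Let $\langle\cdot,\cdot\rangle$ be any inner product on $\mathbb R^d$, with norm $|\cdot|$ and balls $D_R=\{|x|\le R\}$. Let $f\colon\mathbb R^d\to\mathbb R^d$ be $K$-Lipschitz, with $K>0$ and $f(0)=0$. Set

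$$\tau=\frac1{3K},\qquad W=\Gamma^{1/2}B.$$

We denote by $\mathscr L$ the space of bounded Lipschitz real functions on $\mathbb R^d$, and by $C$ a constant that may change from line to line.

For a continuous path $w$, the equation $x_t=w_t+\int_0^tf(x_s)\,ds$ has a unique continuous solution, which we call the solution *driven by* $w$. Write $|w|_t=\sup_{s\le t}|w_s|$. If $x$ and $x'$ are driven by $w$ and $w'$, then $|x-x'|_t\le|w-w'|_t+Kt|x-x'|_t$. Hence

$$|x-x'|_t\le\tfrac32|w-w'|_t\qquad(t\le\tau).\tag{3.1}$$

The diffusion $dX_t=f(X_t)\,dt+dW_t$ started at $x$ is the solution $X^x$ driven by $x+W$. Its semigroup is $Q_t\phi(x)=E\phi(X_t^x)$. By (3.1), $Q_t$ multiplies Lipschitz constants by at most $3/2$ when $t\le\tau$. The constant path $y$ is driven by $s\mapsto y-sf(y)$, so (3.1) also gives

$$E|X^x-y|_t\le\tfrac32|x-y|+C\sqrt t\,(1+|y|)\qquad(t\le\tau).\tag{3.2}$$

#### 3.1.1. A convergence criterion

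**PROPOSITION 2.** *Let $(\nu_n)$ be a tight sequence of probabilities on $\mathbb R^d$. Suppose that, for some integers $m(n)\to\infty$,*

$$\nu_n(\phi)-\nu_{m(n)}(Q_\tau\phi)\to0\qquad\text{for all }\phi\in\mathscr L.\tag{3.3}$$

*Then $(Q_t)$ has a unique stationary distribution $\mu$, and $\nu_n\Rightarrow\mu$.*

#### 3.1.2. Comparison with the diffusion

Let $A_n\in\mathscr F_n$, $n\ge N$, be decreasing events whose intersection $A_\infty$ has positive probability. Let $(Y_n)$ be an adapted sequence such that

$$Y_{n+1}=Y_n+\gamma_nf(Y_n)+\sqrt{\gamma_n}\,\varepsilon_{n+1}+\gamma_ne_{n+1},\tag{3.4}$$

where $\gamma_n\to0$ and $\sum\gamma_n=\infty$. We require two conditions.

**(C1)** On $A_n$, we have $E(\varepsilon_{n+1}|\mathscr F_n)=0$ and $E(|\varepsilon_{n+1}|^b|\mathscr F_n)\le C$, with $b>2$. On $A_\infty$, $\Gamma_n\to\Gamma$ a.s.

**(C2)** $\sup_nE(|Y_n|^2;A_n)<\infty$ and $E(|e_{n+1}|;A_n)\to0$.

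**PROPOSITION 3.** *Under* (C1) *and* (C2), *the laws $\nu_n$ of $Y_n$ given $A_\infty$ satisfy the hypotheses of Proposition 2.*

### 3.2. Proof of Proposition 2

*Step 1 (Minorization).* The bridge $U_t=W_t-(t/\tau)W_\tau$, $t\le\tau$, is independent of $W_\tau$. Let $R$ be so large that $P(|U|_\tau\le R)\ge1/2$, and let $\pi$ be the uniform distribution on $D_R$. We show that there is a $\delta=\delta(R)\in(0,1/2]$ such that

$$P(X_\tau^x\in\cdot\,)\ge2\delta\pi\qquad\text{for all }x\in D_R.\tag{3.5}$$

Fix $x\in D_R$ and a value $u$ of the bridge with $|u|_\tau\le R$. For $g\in\mathbb R^d$, let $x^g$ be the solution driven by $t\mapsto x+u_t+(t/\tau)g$. Its endpoint is

$$F(g):=x^g_\tau=g+J(g),\qquad\text{where }J(g)=x+\int_0^\tau f(x_s^g)\,ds.$$

By (3.1), $J$ is $\frac12$-Lipschitz. Comparing $x^0$ with the null solution in (3.1) gives $|x^0|_\tau\le3R$, whence $|J(0)|\le2R$. For $y\in D_R$, the map $g\mapsto y-J(g)$ is therefore a contraction of $D_{6R}$ into itself. Its fixed point satisfies $F(g)=y$.

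Every Borel set $\Lambda\subset D_R$ is thus the image of $F^{-1}(\Lambda)\cap D_{6R}$ under $F$. Since $F$ is $\frac32$-Lipschitz,

$$\operatorname{Leb}\big(F^{-1}(\Lambda)\cap D_{6R}\big)\ge(2/3)^d\operatorname{Leb}(\Lambda).$$

Given $U=u$, we have $X_\tau^x=F(W_\tau)$. Because $\Gamma$ is positive definite, the density of $W_\tau$ has a minimum $p_R>0$ on $D_{6R}$. Integrating over $u$ yields $P(X_\tau^x\in\Lambda)\ge\frac12p_R(2/3)^d\operatorname{Leb}(\Lambda)$, which proves (3.5).

*Step 2 (Convergence).* For $\phi\in\mathscr L$, set

$$\operatorname{osc}(\phi)=\limsup_n\nu_n(\phi)-\liminf_n\nu_n(\phi).$$

This is a seminorm that vanishes on constants. By (3.3), $\operatorname{osc}(\phi)\le\operatorname{osc}(Q_\tau\phi)$. Define

$$\Delta=\sup\{\operatorname{osc}(\phi):\phi\in\mathscr L,\ 0\le\phi\le1\}\le1.$$

Take $R$, $\pi$ and $\delta$ as in Step 1, and let $\phi\in\mathscr L$ with $0\le\phi\le1$. Replacing $\phi$ by $1-\phi$ does not change $\operatorname{osc}(\phi)$, so we may assume that $\pi(\phi)\ge1/2$. Then $Q_\tau\phi\ge\delta$ on $D_R$, by (3.5). Write

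$$Q_\tau\phi=\delta+(Q_\tau\phi-\delta)^+-(\delta-Q_\tau\phi)^+.$$

Both positive parts belong to $\mathscr L$. The first takes values in $[0,1-\delta]$. The second takes values in $[0,\delta]$ and vanishes on $D_R$. Hence

$$\operatorname{osc}(\phi)\le(1-\delta)\Delta+\delta\sup_n\nu_n(D_R^c).$$

Taking the supremum over $\phi$ and cancelling $\delta$, we obtain

$$\Delta\le\sup_n\nu_n(D_R^c).$$

Let $R\to\infty$. By tightness, $\Delta=0$, so $\nu_n(\phi)$ converges for every $\phi\in\mathscr L$. By Prokhorov's theorem, $\nu_n$ converges weakly to a probability $\mu$.

*Step 3 (The limit).* By (3.3), $\mu Q_\tau=\mu$. Let $\mu'$ be any probability with $\mu'Q_\tau=\mu'$. The sequence $\mu,\mu',\mu,\mu',\dots$ is tight and satisfies (3.3) with $m(n)=n$. It converges by Step 2, so $\mu'=\mu$. Taking $\mu'=\mu Q_t$ shows that $\mu Q_t=\mu$ for every $t$. Thus $\mu$ is the unique stationary distribution. □

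### 3.3. Proof of Proposition 3

Tightness follows from (C2), so only (3.3) has to be proved. By Jensen's inequality, we may assume that $b\le3$.

Let $\mathscr L_1$ be the set of 1-Lipschitz functions bounded by 1 in absolute value. Let $G$ be a random vector with a $C^\infty$ density supported in $D_1$. We take $G$, $W$ and $\mathscr F_\infty$ independent. Fix $\eta>0$ and set

$$S\psi(y)=E\psi(y+\eta G).$$

For $\psi\in\mathscr L_1$, we have $S\psi\in\mathscr L_1$ and $|S\psi-\psi|\le\eta$. The second and third derivatives of $S\psi$ are bounded by a constant $C_\eta$ independent of $\psi$. Constants denoted by $C$ do not depend on $\eta$.

*Step 1 (One iteration).* We claim that, as $k\to\infty$ with $\eta$ fixed, uniformly in $\psi\in\mathscr L_1$,

$$\big|E\big(S\psi(Y_{k+1})-SQ_{\gamma_k}\psi(Y_k);A_k\big)\big|\le\gamma_k\,(C\eta+o(1)).\tag{3.6}$$

Set $\bar Y_k=Y_k+\gamma_kf(Y_k)$. We compare in turn the expectations on $A_k$ of

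$$S\psi(Y_{k+1}),\qquad S\psi(\bar Y_k+\sqrt{\gamma_k}\,\varepsilon_{k+1}),\qquad S\psi(\bar Y_k+W_{\gamma_k}),\qquad SQ_{\gamma_k}\psi(Y_k).$$

The first two differ by at most $\gamma_kE(|e_{k+1}|;A_k)=o(\gamma_k)$.

For the second and third, expand $S\psi(\bar Y_k+w)$ to order two in $w$. The remainder is at most $C_\eta\min(|w|^2,|w|^3)\le C_\eta|w|^b$. Given $\mathscr F_k$, on $A_k$, the increments $\sqrt{\gamma_k}\,\varepsilon_{k+1}$ and $W_{\gamma_k}$ are centered, with covariances $\gamma_k\Gamma_k$ and $\gamma_k\Gamma$. The two expectations therefore differ by at most

$$C_\eta\big[\gamma_kE(\|\Gamma_k-\Gamma\|;A_k)+\gamma_k^{b/2}\big].$$

This is $o(\gamma_k)$ by dominated convergence. Indeed, $\|\Gamma_k-\Gamma\|1_{A_k}$ is uniformly bounded, tends to zero a.s. on $A_\infty$, and is eventually zero outside $A_\infty$.

For the last two, observe that

$$E\,S\psi\big(y+tf(y)+W_t\big)=E\psi\big(y+\eta G+tf(y)+W_t\big),\qquad SQ_t\psi(y)=E\psi\big(X_t^{y+\eta G}\big).$$

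The two arguments of $\psi$ differ by $\int_0^t[f(X_s^{y+\eta G})-f(y)]\,ds$. For $t\le\tau$, (3.2) bounds the mean norm of this integral by $Ct[\eta+\sqrt t\,(1+|y|)]$. Take $t=\gamma_k$ and $y=Y_k$, and integrate over $A_k$ using (C2). This proves (3.6).

*Step 2 (Summation).* By scaling, it suffices to prove (3.3) when $|\phi|\le1$ and $\phi$ is $\frac23$-Lipschitz. Then $Q_t\phi\in\mathscr L_1$ for all $t\le\tau$.

For a given $n$, set $t_k=\gamma_k+\dots+\gamma_{n-1}$, with $t_n=0$. Let $m=m(n)$ be the smallest $k\in[N,n]$ such that $t_k\le\tau$. Since $\sum\gamma_k=\infty$, we have $m\to\infty$. For large $n$, minimality gives $0\le\tau-t_m<\gamma_{m-1}$, so $t_m\to\tau$.

For $m\le k\le n$, set

$$\psi_k=Q_{t_k}\phi,\qquad T_k=E(S\psi_k(Y_k);A_k).$$

Since $\psi_k=Q_{\gamma_k}\psi_{k+1}$, inequality (3.6) applied to $\psi_{k+1}$ gives

$$|T_{k+1}-T_k|\le\gamma_k(C\eta+o(1))+P(A_k\setminus A_{k+1}).$$

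We sum over $m\le k<n$. As $t_m\le\tau$ and $P(A_m\setminus A_\infty)\to0$, we get $\limsup_n|T_n-T_m|\le C\eta$.

In each of $T_n$ and $T_m$, removing $S$ costs at most $\eta$, and restricting the integral to $A_\infty$ costs at most $P(A_m\setminus A_\infty)$. Moreover, $\psi_n=\phi$, and (3.2) gives

$$|Q_\tau\phi(y)-\psi_m(y)|=|Q_{\tau-t_m}\psi_m(y)-\psi_m(y)|\le C\sqrt{\tau-t_m}\,(1+|y|).$$

Using (C2) once more, we obtain

$$\limsup_n\big|E\big(\phi(Y_n)-Q_\tau\phi(Y_{m(n)});A_\infty\big)\big|\le C\eta.$$

Since $\eta$ is arbitrary, (3.3) follows. □

### 3.4. Proof of Theorem 1

We take $z^*=0$ and $f(x)=[\rho(x)H+\zeta I]x$.

#### 3.4.1. The normalized algorithm

For nonzero $x$ and $y$,

$$\|\rho(x)x-\rho(y)y\|\le\bar\rho\,\|x-y\|+C\|x\|\,\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le(\bar\rho+2C)\|x-y\|.$$

As $f$ is continuous at $0$, it is Lipschitz.

Choose $\ell\in(\zeta,L)$ and use the inner product

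$$\langle x,y\rangle=\int_0^\infty e^{2\ell t}(e^{tH}x)^Te^{tH}y\,dt.$$

Integrating the derivative of $\|e^{t(H+\ell I)}x\|^2$ gives $2\langle x,(H+\ell I)x\rangle=-\|x\|^2$. Hence $\langle x,Hx\rangle\le-\ell|x|^2$. Since $\rho\ge1$,

$$\langle x,f(x)\rangle\le-a|x|^2,\qquad\text{where }a=\ell-\zeta>0.\tag{3.7}$$

Set $Y_n=\sqrt{v(n-1)}\,Z_n$. Multiplying (1.1) by $\sqrt{v(n)}$ and using $\rho(Z_n)=\rho(Y_n)$, we obtain (3.4) with

$$e_{n+1}=\Big(\frac{q_n-1}{\gamma_n}-\zeta\Big)Y_n+(q_n-1)\rho(Y_n)HY_n+\sqrt{v(n)}\,\big[h(Z_n)-\rho(Z_n)HZ_n+r_{n+1}\big].$$

By (2.1) and (A1.1), there are constants $c,M_0>0$ and a deterministic sequence $\theta_n\to0$ such that

$$|e_{n+1}|\le(\theta_n+c|Z_n|)\,|Y_n|+\sqrt{v(n)}\,|r_{n+1}|\qquad\text{on }\{|Z_n|\le M_0\}.\tag{3.8}$$

We decrease $M_0$ so that $cM_0\le a/4$ and $D_{M_0}\subset\{\|z\|\le M\}$.

#### 3.4.2. Localization

Let $A\in\mathscr F_\infty$ be a subset of $\Gamma(z^*)$ with $P(A)>0$. For $n\ge N\ge1$, define

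$$A_n^N=\bigcap_{k=N}^n\Big\{|Z_k|\le M_0,\quad E(|\varepsilon_{k+1}|^b|\mathscr F_k)\le N,\quad P(A|\mathscr F_k)\ge\tfrac12\Big\},$$

and let $A_\infty^N=\bigcap_nA_n^N$. By Lévy's zero–one law, $P(A|\mathscr F_k)\to1_A$ a.s. Hence $A_\infty^N\subset A$ up to a null set. The same fact, with (A1.2) and the convergence $Z_k\to0$ on $A$, shows that $A_\infty^N$ increases a.s. to $A$ as $N\to\infty$.

Fix $N$ with $P(A_\infty^N)>0$ and write $A_n=A_n^N$. Condition (C1) holds by (A1.2) and the definition of $A_n$.

#### 3.4.3. The second moment

We now check (C2). The quantity $V_n=E(|Y_n|^2;A_n)$ is finite, since $|Z_n|\le M_0$ on $A_n$. By (C1) and (3.7),

$$E(|Y_{n+1}-\gamma_ne_{n+1}|^2;A_n)\le(1-2a\gamma_n+K^2\gamma_n^2)V_n+C\gamma_n.$$

For large $n$ we have $\theta_n\le a/4$, so (3.8) and (A1.2) give

$$E(|e_{n+1}|^2;A_n)\le\tfrac12a^2V_n+C.$$

We combine these bounds using $A_{n+1}\subset A_n$ and the inequality $|x+\gamma e|^2\le(1+a\gamma)(|x|^2+\gamma|e|^2/a)$. For large $n$,

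$$V_{n+1}\le(1+a\gamma_n)\big[(1-\tfrac32a\gamma_n+K^2\gamma_n^2)V_n+C\gamma_n\big]\le(1-\tfrac14a\gamma_n)V_n+C'\gamma_n.$$

Thus $V_{n+1}\le\max(V_n,4C'/a)$ for large $n$, and $(V_n)$ is bounded. Returning to (3.8), we find

$$E(|e_{n+1}|;A_n)\le\theta_n\sqrt{V_n}+\frac{cV_n}{\sqrt{v(n-1)}}+\big[v(n)E(|r_{n+1}|^2;A_n)\big]^{1/2}\to0.$$

#### 3.4.4. Conclusion

By Propositions 2 and 3, the diffusion has a unique stationary distribution $\mu$, and $Y_n\Rightarrow\mu$ given $A_\infty^N$. Since $q_n\to1$, the same holds for $\sqrt{v(n)}\,Z_n=q_nY_n$. As $P(A\setminus A_\infty^N)\to0$ when $N\to\infty$, we get

$$E\big(\phi(\sqrt{v(n)}\,Z_n);A\big)\to P(A)\,\mu(\phi)\tag{3.9}$$

for every bounded continuous $\phi$. This is also trivially true when $P(A)=0$. The choice $A=\Gamma(z^*)$ proves the weak convergence.

Finally, apply (3.9) to the events $A=\Gamma(z^*)\cap\{\xi\in\Lambda\}$, with $\Lambda$ a Borel set. Any bounded continuous $g$ is a uniform limit of simple functions, so

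$$E\big[g(\xi)\,\phi(\sqrt{v(n)}\,Z_n)\,\big|\,\Gamma(z^*)\big]\to\mu_\xi(g)\,\mu(\phi).$$

Given $\Gamma(z^*)$, the pairs $(\xi,\sqrt{v(n)}\,Z_n)$ are tight, and this relation identifies each of their limit laws as $\mu_\xi\otimes\mu$. This proves the stability. □
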